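# What Should a Question Cost? Competitive Pairwise Prices for AI Agents with a Little Extra Human Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person who supervises AI agents receives questions from tasks that start at different times, and answers them in irregular sessions. Wang, Liu and Wang (2026) proposed coordinating such agents through exactly solved two-task problems. Their model has one batch of tasks, one question per task, and independent availability. We show that their policy can cost $\Omega(\sqrt n)$ times the optimum with $n$ tasks. We then show that two-task prices solve a much more general problem when applied to plans that agents have committed to. Each task may be any finite acyclic Markov decision process that can be paused, is known on arrival, and has independent outcomes. Arrivals and the human's calendar are arbitrary and unknown, but do not react to outcomes. Under our Plan Pricing Policy, each agent solves one single-agent problem against posted prices, and the human answers by Gittins index. Suppose the human adds a full-size extra session with probability $\varepsilon$ in each period. Then the policy's expected weighted delay plus fees is at most $7/\varepsilon$ times that of the best controller that lacks the extra sessions but knows all arrivals and the whole calendar. The policy runs in polynomial time, and no online policy improves the order $1/\varepsilon$. For one batch with i.i.d. availability, it is a 14-approximation with no extra attention.

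## 1 Introduction

Consider a developer who starts coding agents throughout the day. One agent can ask about an interface, or infer it from old tests. Another can build on a guess, request a review, and redo the work if the guess was wrong. The developer clears several questions between meetings and then disappears for an hour. Each agent must decide how much to rely on her without knowing when she will return or which tasks she will start next.

Wang, Liu and Wang (2026), henceforth WLW, argue that a question should be charged for the delay it imposes on other agents. Their Pairwise Coordination Policy (PCP) estimates this charge by solving every two-task problem exactly. They prove a factor of two when no search can succeed, and leave open an unconditional constant factor when search is useful. They also identify guessing, rework, unreliable records, sessions, and unknown availability as features that their model omits.

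These omissions raise a basic question about the approach. The attention an agent needs depends on its own adaptive decisions. The harm it causes depends on arrivals and absences that nobody can yet see. Can prices computed from pairs of tasks still coordinate the system?

We first show that PCP has no constant-factor guarantee, even in its original model (Proposition 1). A two-task problem predicts how two agents would behave if they had the human to themselves. In a crowded system they behave differently, so PCP charges for questions that would never be asked.

We then keep the exact two-task problems but fix what each agent intends to do. In the Plan Pricing Policy (PPP), an arriving agent commits to a contingent plan and pays a pairwise price for each plan already running. Our main result, Theorem 1, allows any independent tasks given by finite acyclic decision processes that can be paused. It also allows any arrivals and any calendar that do not react to task outcomes. With extra attention at rate $\varepsilon$,

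$$
\text{cost of PPP}\;\le\;\text{fees of }O+\frac7\varepsilon\cdot\text{delay cost of }O
$$

in expectation, for every centralized controller $O$ without the extra attention. Delay is measured from each task's arrival. The factor does not depend on the number of tasks, their weights, their variability, or the load.

For an arbitrary calendar, the extra attention is an $\varepsilon$ fraction of the human's peak capacity, and it must also arrive when she would otherwise be away. For i.i.d. availability, an $\varepsilon$ fraction of her average capacity suffices.

Some extra attention is unavoidable. Every online policy loses $\Omega(1/\varepsilon)$, and without extra attention even a known calendar makes the problem NP-hard to approximate within any polynomial in $n$ (Theorem 2). In the batch setting of WLW none is needed, and PPP costs at most 14 times the optimum (Corollary 1).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 develops the prices, Section 5 presents the policy and its guarantees, and Section 6 concludes. All proofs are in Appendix A.

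## 2 Literature Review

We draw on three streams of research.

### 2.1 Agents and shared human attention

WLW supply the problem, the idea of pricing attention through two-task problems, and the device of projecting a joint policy onto a few tasks. Other recent papers control congestion in specific models of escalation (Wang and Rachev 2026), learning when to automate (Montanari et al. 2026), and diagnosis and recovery (Zhou et al. 2026). We fix no particular workflow and assume no law for arrivals or availability.

### 2.2 Online scheduling with extra capacity

Our delay cost is weighted flow time, and our comparison follows the resource augmentation of Kalyanasundaram and Pruhs (2000). The closest work is that of Chadha et al. (2009) and Anand et al. (2012). They send each job of known size to the machine where it adds the least delay, and the latter obtain ratio $O(1/\varepsilon)$ at speed $1+\varepsilon$. We borrow this greedy principle and its accounting of delay by pairs. Gupta et al. (2020) apply it to stochastic jobs under the weighted completion time objective.

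Ratio $O(1/\varepsilon^2)$ is known for jobs with phases that do not benefit from the server (Edmonds and Pruhs 2012) and for unknown sizes on unrelated machines (Im et al. 2014). Those algorithms need no distributional information, but their jobs make no decisions. Bansal et al. (2003) and Chan et al. (2011) allow one decision, rejection for a penalty. Our jobs choose adaptively how much service to require and when. We know of no earlier flow-time guarantee for general jobs of this kind.

### 2.3 Indices and priority prices

The stopping problem in Section 4.2 is the classical one behind the Gittins index (Gittins 1979, Whittle 1980). Writing holding cost as an integral of remaining work is due to Scully et al. (2020); see also Scully and Harchol-Balter (2021). Cole et al. (2011) write deterministic pairwise delays as inner products, and the menu in Section 5.4 resembles the priority prices of Mendelson and Whang (1990). Index policies are generally not optimal once jobs have choices. We therefore use indices only after the choices have been fixed.

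## 3 Model

### 3.1 Tasks and agents

Time has periods $t=1,2,\ldots$. Tasks $1,\ldots,n$ are released in periods $r_1\le\cdots\le r_n$. Task $i$ has its own agent and a delay weight $w_i>0$.

A task is a finite acyclic Markov decision process. It starts in a nonterminal state and is complete when it reaches a terminal one. Each action takes one period, has a nonnegative fee, and leads to a random next state. An action is either a *solo step* or an *ask step*, and an ask step requires one answer from the human in that period. An agent may always wait, which leaves its state unchanged. Transitions use independent randomness across steps and tasks.

Searching, working, guessing, and redoing work are solo steps. Clarifications and reviews are ask steps. A state can record beliefs about a retrieved document or about the task's own parameters. A fee on the last step can represent the expected harm of a wrong result.

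**The search model of WLW.** All tasks start in period 1. Task $i$ has $b_i$ units of work and one missing requirement. With probability $p_i<1$ the requirement is recoverable, and then each search finds it with probability $\alpha_i$. A search costs $c_i>0$, submitting a question costs $\kappa_i$, and an answer costs $\eta$. In each period the human is independently available with probability $a_0$ and can answer one question.

By Lemma 1 of WLW, some optimal policy has each agent do any remaining work, and not search, while being answered. This policy also stops searching task $i$ once the success probability is at most $c_i/B_{\max}$, where
$$B_{\max}=\sum_i w_ib_i+\frac n{a_0}\sum_iw_i+\sum_i\kappa_i+n\eta .$$
With these search caps, the tasks are finite and acyclic.

### 3.2 The human

In period $t$ the human offers $m_t$ *regular* answers and $e_t$ *extra* answers, both in $\{0,\ldots,m\}$. Write $M_t=m_t+e_t$. These numbers are adapted to a filtration $(\mathcal G_t)_{t\ge0}$ of outside information that is independent of all task outcomes. For parameters $a,\varepsilon\in(0,1]$, we assume

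$$
\Pr(m_t>0\mid\mathcal G_{t-1})\le a,\qquad \mathbb E[e_t\mid\mathcal G_{t-1}]=\varepsilon am. \tag{1}
$$

Two cases are of particular interest.

- **Arbitrary calendars.** Take $a=1$ and let $\mathcal G_0$ reveal the entire sequence $(m_t)$. Any pattern of sessions and absences is allowed. In each period, an extra session of size $m$ occurs independently with probability $\varepsilon$.
- **Independent availability.** A session of size $m$ occurs independently with probability $(1+\varepsilon)a\le1$. Each session is labeled extra with probability $\varepsilon/(1+\varepsilon)$.

### 3.3 Timing and information

In each period, new tasks are released, then $m_t$ and $e_t$ are revealed, and then every agent takes one step or waits. An *online policy* learns a task's description at its release and may use $M_t$ answers.

A *benchmark controller* may use only $m_t$ answers. It knows all tasks and release dates from the start. In period $t$ it sees $\mathcal G_t$ and the outcomes of all earlier steps, and it directs every agent. Any private randomization is included in $\mathcal G_0$. Since it decides after seeing $m_t$, it can in effect keep questions pending and withdraw them for free.

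### 3.4 Costs and objective

A task is *present* in a period if it has been released and is incomplete at the start of that period. Each such period costs $w_i$. For a policy or controller $O$, let $D^O$ be the expected total delay cost, $F^O$ the expected total fees, and $J^O=F^O+D^O$.

## 4 What does a question cost the other agents?

### 4.1 Prices from reoptimized pairs can fail

In the search model, let $V_i$ and $V_{ij}$ be the optimal remaining costs of task $i$ alone and of tasks $i,j$ together. PCP approximates the value of a state by
$$\widehat V=\sum_iV_i+\sum_{i<j}(V_{ij}-V_i-V_j).$$
It considers the joint actions that respect the reductions of WLW's Lemma 1 and can change the state. Among these, it minimizes the immediate cost plus the expected next value of $\widehat V$.

**Proposition 1 (No constant factor for PCP).** *For every square $n\ge36$, the search model has an instance with $n$ tasks on which PCP, with exact minimization and any tie rule, costs at least $(\sqrt n-1)/90$ times the optimum. The instance has unit weights, no independent work, and an always-available human.*

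In this instance most agents can find their requirements cheaply, while a few face expensive searches. Every pair problem predicts a conflict over the human. The few agents therefore see a price of order $n$ and pay for their searches, although a queue of length $\sqrt n$ would have served them all.

### 4.2 Pairwise prices between committed plans

A *plan* $\pi$ for a task chooses the next action as a function of that task's own history. It does not say when the action is taken. Let $f(\pi)$, $s(\pi)$, and $q(\pi)$ be its expected fees, number of solo steps, and number of ask steps.

Observing a plan only when it asks gives its *question chain*. The states are the histories at which the plan asks, together with a state $\varnothing$ meaning that no question remains. From $x\ne\varnothing$, one answer and the ensuing solo steps lead to a random state $x'$.

For a task of weight $w$ and for $\lambda\ge0$, define

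$$
g_\varnothing(\lambda)=0,\qquad g_x(\lambda)=\min\{w,\ \lambda+\mathbb E\,g_{x'}(\lambda)\}. \tag{2}
$$

This is the value of a stopping problem in which each answer costs $\lambda$ and giving up costs $w$. By induction, $g_x$ is concave, nondecreasing, and piecewise linear, with $g_x(0)=0$. The *index* $\gamma(x)$ is the unique solution of $\lambda+\mathbb E\,g_{x'}(\lambda)=w$.

Let $v_x$ be the right derivative of $g_x$. It is a nonincreasing step function, and for $x\ne\varnothing$,

$$
v_x(\lambda)=\mathbf 1\{\lambda<\gamma(x)\}\bigl(1+\mathbb E\,v_{x'}(\lambda)\bigr),\qquad \int_0^\infty v_x(\lambda)\,d\lambda=w. \tag{3}
$$

Thus $v_x(\lambda)$ is the expected demand for answers at price $\lambda$. For states $x,y$ of two question chains, define the *pairwise price*
$$\Delta(x,y)=\int_0^\infty v_x(\lambda)v_y(\lambda)\,d\lambda .$$

**Lemma 1 (Effect of one answer).** *Let $x\ne\varnothing$, and let $y$ belong to another task of weight $w'$. Then*
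$$0\le\Delta(x,y)-\mathbb E\,\Delta(x',y)\le w'\,\mathbf 1\{y\ne\varnothing\}.$$
*The upper bound is attained if $y\ne\varnothing$ and $\gamma(x)\ge\gamma(y)$.*

For $x,y\ne\varnothing$, Lemma 1 gives
$$\Delta(x,y)=\min\{w'+\mathbb E\,\Delta(x',y),\ w+\mathbb E\,\Delta(x,y')\}.$$
Hence $\Delta$ is the exact value of a two-task problem: the least expected delay cost that two question chains impose on each other. If two plans each ask at most once, with probabilities $p$ and $p'$, their expected price is $pp'\min(w,w')$. This is WLW's price for unavoidable questions at full availability, multiplied by the chance that both questions are asked.

## 5 Coordinating a stream of tasks: the Plan Pricing Policy

### 5.1 The policy

Suppose task $i$ is released and each task $j<i$ has a plan $\pi_j$. Let $X_j$ be the state of $j$'s next question, or $\varnothing$ if there is none. If $j$ is taking solo steps, $X_j$ is not yet observed, but its law follows from $\pi_j$. Define the *backlog curve*
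$$U_i(\lambda)=\sum_{j<i}\mathbb E\bigl[v_{X_j}(\lambda)\mid\text{observed history}\bigr].$$
For a candidate plan $\pi$ with first question $X$, let $v_\pi=\mathbb E\,v_X$. The sum of its expected pairwise prices is
$$T_i(\pi)=\int_0^\infty v_\pi(\lambda)\,U_i(\lambda)\,d\lambda .$$

To keep plans small, we round the backlog curve. Put $\zeta=\varepsilon/10$ and $\delta=\varepsilon-\zeta$. Let $\widetilde U_i$ round each positive value of $U_i$ up to the nearest number $\zeta am(1+\zeta)^k$ with integer $k\ge0$, and leave zeros unchanged. Then

$$
U_i\le\widetilde U_i\le(1+\zeta)U_i+\zeta am. \tag{4}
$$

**Algorithm 1: Plan Pricing Policy (PPP).** In each period:

1. For each new task $i$, in order, commit to a plan $\pi_i$ that minimizes
$$
\Lambda_i(\pi)=f(\pi)+\frac{2w_i}{\delta}\Bigl(s(\pi)+\frac{q(\pi)}a\Bigr)+\frac1{\delta am}\int_0^\infty v_\pi(\lambda)\widetilde U_i(\lambda)\,d\lambda. \tag{5}
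$$
2. Every agent whose plan calls for a solo step takes it.
3. Among agents whose plans call for an ask step, answer the $M_t$ with the largest indices, or all of them if there are fewer. The rest wait. Ties are broken in any fixed way.

PPP uses no forecast of arrivals or availability beyond the numbers $a$, $m$, and $\varepsilon$. It does not need to distinguish regular answers from extra ones.

### 5.2 Performance guarantees

**Theorem 1 (Main guarantee).** *In the model of Section 3, under condition (1), every benchmark controller $O$ satisfies*
$$J^{\rm PPP}\le F^O+\frac7\varepsilon\,D^O .$$

The benchmark can revise any agent's behavior in response to the other agents, and with $a=1$ it can time every question to a known calendar. Theorem 1 bounds the combined value of these abilities.

The proof rests on two inequalities. Under PPP, let $Q_t$ be the total weight of the tasks that are asking at the start of period $t$. Let $H_t$ be the weight of those answered, and $S_t$ the weight of the tasks taking solo steps.

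**Lemma 2 (Prices cover waiting).**
$$\mathbb E\sum_tM_t(Q_t-H_t)\le\sum_i\mathbb E\,T_i(\pi_i).$$

Now run $O$ alongside PPP, with the same outside information and an independent copy of the task outcomes. Let $W^O_t$ be the weight present under $O$.

**Lemma 3 (Prices of the benchmark's plans).** *Suppose $J^O<\infty$. Then each task $i$ follows under $O$ a random plan $\sigma_i$ that is independent of its own outcomes, and*
$$\sum_i\mathbb E\,T_i(\sigma_i)\le\mathbb E\sum_t\bigl[m_t(Q_t+S_t)+M_tW^O_t\bigr].$$

Agent $i$ could have chosen $\sigma_i$, which links the two lemmas. The term $m_tQ_t$ occurs in both and cancels up to rounding, whatever the calendar. What remains is $e_tQ_t$, whose expectation is proportional to PPP's waiting cost.

For a single batch, the extra attention can be created within the analysis by running the optimal controller at half speed.

**Corollary 1 (One batch, no extra attention).** *Suppose all tasks are released in period 1. Suppose that in each period the human is independently available with probability $a_0>0$ and then offers $m$ answers. Run PPP on these answers alone, with $a=a_0/2$ and $\varepsilon=1$. Its expected cost is at most 14 times the optimum. In particular, this holds in the search model of WLW for all parameter values.*

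### 5.3 Extra attention is necessary

**Theorem 2 (Lower bounds).**

*(i) Let $\varepsilon\le1/40$, let $m_t=1$ for all $t$, and let the $e_t$ be independent Bernoulli$(\varepsilon)$ variables. For every online policy, possibly randomized, there is an instance with deterministic tasks and no fees on which it costs at least $1/(410\varepsilon)$ times as much as some benchmark controller.*

*(ii) Suppose there are no extra answers. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time policy is within a factor $n^c$ of the optimum, for any constant $c$. This holds even for one batch of deterministic tasks with unit weights, no fees, and a known calendar.*

Theorem 1 and part (i) show that the optimal competitive ratio for this model is $\Theta(1/\varepsilon)$. Part (ii) shows that, unless $\mathrm P=\mathrm{NP}$, no such policy extends Corollary 1 to arbitrary sessions for general tasks.

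### 5.4 Computation

Although (5) ranges over all history-dependent plans, it is a small dynamic program. Write
$$\widetilde U_i(\lambda)=\sum_{\ell=1}^Ku_\ell\,\mathbf 1\{\lambda<\lambda_\ell\},\qquad \lambda_1<\cdots<\lambda_K,\quad u_\ell>0 .$$
Offer the agent a menu of classes $0,\ldots,K$, starting in class $K$. Before each question it may drop from its class $k$ to any $k'\le k$, paying $w_i\sum_{k'<\ell\le k}u_\ell$. It then pays $\sum_{\ell\le k'}u_\ell\lambda_\ell$ for the question. The first charge represents waiting behind other work, and the second represents overtaking it.

**Proposition 2 (Planning against a menu).** *For every plan, the integral in (5) equals its least expected payment under this menu. PPP can choose a plan and compute its indices with a number of arithmetic operations polynomial in $1/\varepsilon$, $\log(1/a)$, and the total size of the tasks released so far.*

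The classes serve only for planning. The human answers according to $\gamma$.

## 6 Conclusion

Two-task problems contain enough information to coordinate general agents within a factor of optimal order, provided that they are solved for the plans the agents will actually follow. The resulting division of labor is simple. The system posts a menu, each agent plans alone, and the human works down a ranked list. A small reserve of attention stands in for knowledge of future arrivals and absences.

Several limitations remain. Tasks must be independent and described correctly on arrival, so we do not cover parameters learned across tasks or answers that help several agents. Each task has a constant delay weight and a bounded number of steps. Arrivals cannot react to outcomes. Finally, the coefficients in (5) are chosen for the worst case. We have not tested PPP numerically, and PCP may well do better on typical small portfolios.

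## Appendix A Proofs

### A.1 Proof of Proposition 1

Let $n=k^2$, $a_0=1$, $w_i=1$, and $b_i=\kappa_i=\eta=0$. There are $k$ *costly* tasks with $(p,\alpha,c)=(1/2,\,1,\,n/10)$ and $n-k$ *cheap* tasks with $(p,\alpha,c)=(1-1/n,\,1/2,\,1)$. Every search succeeds with probability at most $1/2$. Since $B_{\max}=n^2$, the caps permit a first search of each costly task.

*The optimum.* Answer the costly tasks in periods $1,\ldots,k$, at total cost at most $n$. During these periods, let each cheap task search until it succeeds. It makes at most $2+k/n\le3$ searches in expectation, each costing 2 including delay. It remains unresolved with probability at most $1/n+2^{-k}\le2/n$, and is then answered within $n$ further periods. The optimum is therefore at most $n+6n+2n=9n$.

*Pair values.* An unresolved task has $V_i=1$. Two unresolved tasks have $V_{ij}\le3$. They also have $V_{ij}\ge5/2$, because a task that is not answered in the first period survives it with probability at least $1/2$. Their pairwise term is thus at least $1/2$. Pairwise terms involving a resolved task are zero.

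A costly search has fee $n/10>3$, so no optimal one- or two-task policy uses it. These values therefore do not depend on whether a costly task has already failed a search.

*PCP.* Consider a first-period action in which a costly task $i$ is neither answered nor searched, and add a search of $i$. The new action is admissible. On failure, $\widehat V$ is unchanged. On success, which has probability $1/2$, all terms involving $i$ vanish.

At least $n-2$ other tasks are not answered. Each of them remains unresolved with probability at least $1/2$, independently of this search. PCP's objective therefore changes by at most
$$\frac n{10}-\frac{n-2}8<0 .$$
Hence PCP searches at least $k-1$ costly tasks and pays at least $(k-1)n/10$. Dividing by $9n$ proves the claim. ∎

### A.2 Proof of Lemma 1

Write $\gamma=\gamma(x)$ and $\bar v=\mathbb E\,v_{x'}$. By (3),
$$\Delta(x,y)-\mathbb E\,\Delta(x',y)=\int_0^\gamma v_y-\int_\gamma^\infty\bar v\,v_y .$$
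This is at most $\int_0^\infty v_y=w'\mathbf 1\{y\ne\varnothing\}$. If $\gamma\ge\gamma(y)$, then $v_y$ vanishes on $[\gamma,\infty)$ and equality holds.

For the lower bound, $g_{x'}\le w$ and $\mathbb E\,g_{x'}(\gamma)=w-\gamma$ give $\int_\gamma^\infty\bar v\le\gamma$. Since $v_y$ is nonincreasing,
$$\int_\gamma^\infty\bar v\,v_y\le\gamma\,v_y(\gamma)\le\int_0^\gamma v_y. \qquad ∎$$

### A.3 Proofs of Lemmas 2 and 3

*Setup.* Sample in advance an independent successor for every state–action pair of every task. By acyclicity, each sample is used at most once. Let $\omega$ be the samples used by PPP and $\omega'$ the independent samples used by $O$. In both proofs we condition on $\mathcal G_\infty$, which leaves the law of $(\omega,\omega')$ unchanged, and average at the end.

Introduce an observer who sees each released task's path under its plan up to its next question, or to completion if no question remains. The observer knows everything PPP knows, and also knows every $X_j$.

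Solo steps and waiting do not change $X_j$. The samples that determine the transition out of $X_j$ have not yet been exposed. Hence, conditionally on the observer's information, an answer moves $X_j$ by one step of its question chain. When several tasks are answered in one period, we expose their moves one at a time.

*Proof of Lemma 2.* Let $\Phi=\sum_{j<i}\Delta(X_j,X_i)$, summed over pairs of released tasks. Initially $\Phi=0$, and always $\Phi\ge0$.

The release of task $i$ raises $\Phi$ by $\sum_{j<i}\Delta(X_j,X_i)$. Given PPP's observed history, $\pi_i$ is fixed and its first question is independent of the other $X_j$. The expected increase is therefore $\mathbb E\,T_i(\pi_i)$.

Now suppose task $i$ is answered in period $t$. Every asking task $j$ left unanswered has $\gamma(X_j)\le\gamma(X_i)$. By Lemma 1, the term of each such pair falls by $w_j$ in conditional expectation, and no other term rises in conditional expectation. Each answer thus lowers $\Phi$ by at least $Q_t-H_t$ in conditional expectation. If $Q_t>H_t$, exactly $M_t$ answers are given.

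Sum these changes up to a finite horizon, use $\Phi\ge0$, and let the horizon grow. ∎

*Proof of Lemma 3.* Fix $i$, and condition also on the samples $\omega'_{-i}$ of the benchmark's other tasks. Given a history of task $i$, we can simulate $O$ until it takes the next step of $i$. Both the period and the action of that step are therefore functions of this history.

Let $\sigma_i$ prescribe that action, and any fixed action at histories where none is defined. The plan $\sigma_i$ depends only on $\mathcal G_\infty$ and $\omega'_{-i}$. Since $J^O<\infty$, task $i$ follows it to completion almost surely.

Let $Y$ be the next question of task $i$ under $\sigma_i$ in the benchmark's run. Let the observer also see that task's path up to $Y$. The observer then knows whether $O$ answers $i$ in the current period. Such an answer moves $Y$ by one step of its question chain, using unexposed samples.

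The two runs are conditionally independent. At the release of $i$, we therefore have
$$\mathbb E\,T_i(\sigma_i)=\sum_{j<i}\mathbb E\,\Delta(X_j,Y).$$
Follow one term $\Delta(X_j,Y)$ from then on. It is bounded and eventually zero. It changes only when PPP answers $j$ or $O$ answers $i$. By the upper bound in Lemma 1, its conditional expected decrease in period $t$ is at most
$$
\begin{aligned}
&w_i\,\mathbf 1\{\text{PPP answers }j,\text{ and }i\text{ is present under }O\}\\
{}+{}&w_j\,\mathbf 1\{O\text{ answers }i,\text{ and }j\text{ is present under PPP}\}.
\end{aligned}
$$
Its expected initial value is thus at most the expected sum of these bounds over $t\ge r_i$.

Remove the conditioning and sum over all pairs $j<i$. In period $t$, PPP gives at most $M_t$ answers, so the first terms total at most $M_tW_t^O$. The benchmark gives at most $m_t$ answers, so the second terms total at most $m_t(Q_t+S_t)$. ∎

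### A.4 Proof of Theorem 1

Assume $J^O<\infty$. Write $Q=\mathbb E\sum_tQ_t$, and define $H$ and $S$ likewise. The variables $Q_t$, $S_t$, and $W_t^O$ are determined by $\mathcal G_{t-1}$ and $(\omega,\omega')$. Condition (1) therefore gives

$$
\begin{gathered}
\mathbb E\sum_te_tQ_t=\varepsilon amQ,\qquad \mathbb E\sum_tm_tQ_t\le amQ,\\
\mathbb E\sum_tm_tS_t\le amS,\qquad \mathbb E\sum_tM_tW^O_t\le2amD^O.
\end{gathered} \tag{6}
$$

*Finiteness.* Tasks have boundedly many steps, so $H$ and $S$ are finite. By Lemma 2,
$$\varepsilon amQ\le\mathbb E\sum_tM_t(Q_t-H_t)+mH<\infty .$$
Thus PPP completes all tasks almost surely, and $J^{\rm PPP}=F^{\rm PPP}+Q+S$.

*PPP's plans.* Each $\pi_i$ is independent of task $i$'s own samples. By (4) and Lemma 2,

$$
\sum_i\mathbb E\,\Lambda_i(\pi_i)\ge F^{\rm PPP}+\frac2\delta\Bigl(S+\frac Ha\Bigr)+\frac1{\delta am}\,\mathbb E\sum_tM_t(Q_t-H_t). \tag{7}
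$$

*The benchmark's plans.* A task takes at most one step in each period in which it is present, so $\sum_iw_i\,\mathbb E\,s(\sigma_i)\le D^O$. An ask step also requires $m_t>0$, so (1) gives $\sum_iw_i\,\mathbb E\,q(\sigma_i)\le aD^O$. Moreover, $\int v_{\sigma_i}\le w_i$ and $\sum_iw_i\le D^O$. By (4), Lemma 3, and (6),

$$
\sum_i\mathbb E\,\Lambda_i(\sigma_i)\le F^O+\frac{4+\zeta+2(1+\zeta)}\delta D^O+\frac{1+\zeta}{\delta am}\,\mathbb E\sum_tm_t(Q_t+S_t). \tag{8}
$$

*Cancellation.* Since $\pi_i$ minimizes $\Lambda_i$ over all plans, $\Lambda_i(\pi_i)\le\Lambda_i(\sigma_i)$ on every sample path. Also,
$$
M_t(Q_t-H_t)-(1+\zeta)m_t(Q_t+S_t)=(e_t-\zeta m_t)Q_t-M_tH_t-(1+\zeta)m_tS_t .
$$
By (6) and $M_t\le2m$, the expected sum of the right side is at least
$$\delta amQ-2mH-(1+\zeta)amS .$$
When we combine (7) and (8), the terms in $H$ cancel and leave
$$
F^{\rm PPP}+Q+\frac{1-\zeta}\delta\,S\le F^O+\frac{6+3\zeta}\delta\,D^O .
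$$
The left side is at least $J^{\rm PPP}$, because $\delta\le1-\zeta$. Finally, $(6+3\zeta)/\delta\le6.3/(0.9\varepsilon)=7/\varepsilon$. ∎

### A.5 Proof of Corollary 1

Toss an independent fair coin in each period. Call that period's answers regular on heads and extra on tails. Then (1) holds with $a=a_0/2$ and $\varepsilon=1$. PPP uses only the total $M_t$, so the coins do not affect it.

Take any controller $C$ for the original problem. Let $O$ execute one period of $C$ at each head, and let all agents wait at each tail. The availabilities at successive heads are i.i.d. with the original law and independent of the coins. The $k$th head arrives at expected time $2k$. Hence $F^O=F^C$ and $D^O=2D^C$, and Theorem 1 gives $J^{\rm PPP}\le14J^C$.

For the search model, let a state record the remaining work, the number of failed searches, and whether the requirement is resolved. Working and searching below the cap are solo steps. The ask step has fee $\kappa_i+\eta$, resolves the requirement, and performs one unit of work if any remains. For an initially pending question, omit $\kappa_i$.

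The optimal policy described in Section 3.1 yields a controller for these tasks at no greater cost, since every answered question was submitted. Conversely, PPP runs in the search model at the same cost. An agent submits its question when its plan first calls for the ask step, and waits until it is answered. ∎

### A.6 Proof of Theorem 2

*Part (i).* Let $L=\lceil1/\varepsilon\rceil$ and $T=\lfloor L/(4\varepsilon)\rfloor$. Then $T\ge10L$ and $L/(5\varepsilon)\le T\le L^2/4$.

A large task of weight $2L$ is released in period 1. Its first step commits it to one of two branches.

- Branch 1 has $2L$ solo steps followed by $2L$ ask steps.
- Branch 2 has $4L$ solo steps followed by $L$ ask steps.

A small task has weight 1 and a single ask step. One is released in every period up to $T$, except during a window. The window is $(2L,4L]$ in scenario 1 and $(4L,5L]$ in scenario 2.

The benchmark chooses the branch that matches the scenario. It answers the large task during the window and each small task on arrival. Its cost is at most $10L^2+T\le10.25L^2$.

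Let $A$ be the event that the online policy starts branch 1 by period $L$. The scenarios agree through period $2L$, so $A$ has the same probability in both. If $\Pr(A)\ge1/2$, use scenario 2 and call $A$ *bad*. Otherwise use scenario 1 and call its complement bad.

Put $E_t=e_1+\cdots+e_t$. We claim that on the bad event, for $5L\le t<T$, the weight remaining after period $t$ is at least $L-E_t$. This is immediate if the large task has not started. Otherwise it suffices to count the outstanding ask steps of released tasks, because each task's weight is at least its number of ask steps.

- In scenario 2, released tasks require $(t-L)+2L$ answers, and at most $t+E_t$ have been given.
- In scenario 1, the large task cannot ask until after period $b$, where $b=3L$ on branch 1 and $b=4L$ on branch 2. Released tasks require $(t-2L)+(5L-b)$ answers, and at most $2L+(t-b)+E_t$ have been given.

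In both cases the difference is at least $L-E_t$. Since $\mathbb E\,E_t=\varepsilon t\le L/4$, the policy's expected cost is at least
$$\sum_{t=5L}^{T-1}\Bigl(\frac L2-\varepsilon t\Bigr)\ge\frac{TL}8\ge\frac{L^2}{40\varepsilon}.$$
Dividing by $10.25L^2$ proves (i).

*Part (ii).* Yu et al. (2004) prove that the following problem is strongly NP-complete. Given integers $u_1,\ldots,u_n,z$ with $\sum_ju_j+n(n+1)=nz$, are there permutations $\mu,\mu'$ of $\{1,\ldots,n\}$ with $u_j+\mu(j)+\mu'(j)=z$ for all $j$?

Put $d_j=n+1-z+u_j$ and $\nu=n+1-\mu'$. Then $\sum_jd_j=0$, and the condition becomes $\nu(j)-\mu(j)=d_j$. We may assume $|d_j|<n$, since otherwise the answer is no. We may also take $c$ to be a positive integer.

Task $j$ consists of an ask step, $2n+d_j-1$ solo steps, and a second ask step. Let $Z=3n^{c+2}$. The human offers one answer per period during $[1,n]$, during $[2n+1,3n]$, and after $Z$. She offers none at other times.

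The two questions of a task are more than $n$ periods apart. Hence all tasks can finish by period $3n$ exactly when there are permutations $\mu,\nu$ that place their answers in periods $\mu(j)$ and $2n+\nu(j)$, with $\nu(j)-\mu(j)\ge d_j$. Summing over $j$ forces equality.

A yes-instance therefore has optimal cost at most $3n^2$. Any schedule that is unfinished after period $3n$ costs more than $Z=n^c\cdot3n^2$. Simulating an $n^c$-approximate policy for $3n$ periods would thus decide the problem. ∎

### A.7 Proof of Proposition 2

Fix a plan with first question $X$. Since $g_x(0)=0$,
$$\int_0^\infty v_\pi\widetilde U_i=\sum_{\ell=1}^Ku_\ell\,\mathbb E\,g_X(\lambda_\ell).$$
A rule for choosing classes defines, for each $\ell$, a stopping rule in problem (2) at price $\lambda_\ell$: give up when the class first falls below $\ell$. The menu payment is the sum of the costs of these stopping rules, weighted by $u_\ell$. Its expectation is therefore at least the displayed value.

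Conversely, at price $\lambda_\ell$ it is optimal to give up at the first question with $\gamma\le\lambda_\ell$. These stopping times are nonincreasing in $\ell$, so a single rule for choosing classes realizes all of them. This proves the first claim.

Minimizing (5) is now a joint minimization over actions and classes. It is an acyclic Markov decision problem whose states are pairs (task state, class), and backward induction solves it. Under the resulting deterministic policy the class is a function of the task's history, so the policy defines a plan.

Let $N$ be the total number of states of the released tasks. By (3), $v_x$ is at most the largest possible number of remaining questions. Hence $U_i\le N$ and
$$K=O\Bigl(\frac1\varepsilon\log\frac{2N}{\varepsilon a}\Bigr).$$
This bound does not depend on the sizes of earlier plans.

Histories with the same task state and class have the same continuation law. Each question chain therefore reduces to at most $N(K+1)+1$ states. The breakpoints of $g_x$ lie among the indices of the states reachable from $x$, including $x$ itself. Recursion (2) thus computes all $g_x$, $v_x$, and $\gamma(x)$ in polynomially many operations. The laws of the next questions, and hence each backlog curve, follow by forward recursion on the same state spaces. ∎
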